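\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The optimal depth of Sinkhorn scaling\\ with Deletion and Insertion operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
\label{sec:intro}

This report determines how many parallel rounds are needed to compute a soft $\epsilon$-assignment, and how many are needed to differentiate it. An $\epsilon$-assignment matches some elements of a first set with distinct elements of a second one. The unmatched elements are deleted or inserted. Brun, Gaüzère, Bougleux and Yger~\cite{BGBY} obtain a soft version by rescaling a similarity matrix until every row and every column, except the last ones, sums to $1$. The last column then holds the deletions and the last row the insertions. Such slack lines also appear in the softassign method~\cite{GR}.

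The iteration of~\cite{BGBY} is meant to be a layer of a neural network, so its number of steps is a depth and its derivative matters as much as its value. No convergence rate is given in~\cite{BGBY}, which ends by proposing graph neural networks as an alternative approach to the assignment problem. One may thus ask how much depth could be saved by a better iteration, or by a network trained to output the same matrix.

We answer this question for deterministic methods which treat all rows alike and all columns alike (Definition~\ref{def:scheme}). They include momentum, Anderson, quasi-Newton and Newton--CG methods, as well as message passing networks of any width, with global pooling. Consider sets of size $n$, and suppose that each substitution entry is at most $\kappa$ times the product of the corresponding deletion and insertion entries. Put $\lambda=\kappa n$ and $L=\log(1/\delta)$, where $\delta$ is the required accuracy. For $C_0\log\lambda\le L\le(n/\kappa)^{1/4}$, with $C_0$ an absolute constant, the worst case depths are the following (Theorem~\ref{th:main}).

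\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lc}
\hline
The iteration of~\cite{BGBY} & $\Theta(\lambda^{1/2}L)$\\
The best method with accurate values and backpropagation & $\Theta(\lambda^{1/4}L)$\\
The best method with accurate values & $\Theta(\lambda^{1/5}L^{4/5})$\\
\hline
\end{tabular}
\end{center}

For bounded $\kappa$, the exponent of $n$ can therefore be lowered from $1/2$ to $1/5$, and no further. The optimum is reached by an explicit algorithm which uses one matrix--vector product per round. Since the worst case condition number of the problem is of order $\lambda^{1/2}$, this algorithm beats the usual square root acceleration. However, no method of that depth can provide accurate derivatives by backpropagation.

For the classical Sinkhorn algorithm, sharp iteration bounds were recently obtained by He~\cite{He} and Wang~\cite{Wang}, and the convergence of the derivatives by Pauwels and Vaiter~\cite{PV}. These results concern one fixed iteration. Scieur et al.~\cite{Scieur} study the derivatives of first order methods on quadratic problems through polynomials, and deduce a lower bound from the one known for values. Depth lower bounds for graph networks are given by Loukas~\cite{Loukas} and, for Laplacian systems, by Ravi~\cite{Ravi}. They rely on a limited receptive field or a limited width. In our model neither is limited, and we rely instead on the link between such networks and colour refinement~\cite{Morris,Xu}. We are not aware of an earlier determination of the optimal depth for this scaling problem, nor of a polynomial gap between its values and its derivatives. Our lower bounds are not bounds on sequential time: the nearly linear time scaling algorithms of~\cite{ALOW,CMTV} use Laplacian solvers, which lie outside our model.

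Our algorithm builds on known tools. Newton steps inside a box come from~\cite{ALOW,CMTV}, and a special treatment of the slow modes of the Sinkhorn algorithm is proposed in~\cite{CGV}. Lemma~\ref{lem:quad} is a simple variant of the accelerated quasi-Newton method of Jiang and Mokhtari~\cite{JM}, which is based on~\cite{MS}. It uses the ``smooth until proven guilty'' accounting of Karmarkar, O'Carroll and Sidford~\cite{KOS}, who also exploit a Frobenius bound after a diagonal rescaling, in zero-sum games. What is specific here is that the deletion and insertion masses supply both the strong convexity and the Frobenius bound~\eqref{eq:frob}, and that the resulting depth is optimal.

Section~\ref{sec:def} describes the model. The lower bounds are proved in Section~\ref{sec:lower}. The matching algorithms are given in Section~\ref{sec:algo} for values and in Section~\ref{sec:deriv} for derivatives. Section~\ref{sec:sinkhorn} compares them with the iteration of~\cite{BGBY}.

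\section{Definitions and notations}
\label{sec:def}

Products, quotients, functions and inequalities of vectors are taken entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Arithmetic is exact, and all implied constants are absolute. Throughout, $n\ge2$, $\kappa\ge1$ and $\lambda=\kappa n$.

\begin{definition}[Scaling problem]
\label{def:problem}
Let $K\in[0,\kappa]^{n\times n}$. Its $n$ rows and $n$ columns form a set $V$ of $2n$ vertices. The scaling of $K$ is the positive vector $z\in\R^V$ such that
\begin{equation}
\label{eq:scaling}
z\,(\one+Wz)=\one,\qquad\text{where } W=\begin{pmatrix}0&K\\K^T&0\end{pmatrix}.
\end{equation}
We put $Z=\diag(z)$ and $B=ZWZ$.
\end{definition}

This is the problem of~\cite{BGBY}, under the hypothesis made there for convergence. Indeed, let $A$ be a non negative $(n+1)\times(n+1)$ matrix whose last row and column are positive, and put $K_{ij}=a_{ij}/(a_{i,n+1}a_{n+1,j})$. The first $n$ rows and columns of $X=\diag(x,1)A\diag(y,1)$ sum to $1$ exactly when the deletion masses $x_ia_{i,n+1}$ and the insertion masses $a_{n+1,j}y_j$ form a solution $z$ of~\eqref{eq:scaling}. Thus $z$ is the border of $X$, and the inner block of $X$ is the upper right block of $B$. A rectangular $K$ may be completed by zero lines without changing the other coordinates of $z$.

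\begin{definition}[Scheme]
\label{def:scheme}
A scheme of depth $k$ gives each vertex $v$ a sequence of states $h_v^0,\dots,h_v^k$, which are real vectors of any dimension. The state $h^0_v$ only depends on whether $v$ is a row or a column, and
\[
h_v^{t+1}=\Phi_t(c_v^t),\qquad c_v^t=\Big(h_v^t,\ \{\!\{(W_{vw},h_w^t):w\in V\}\!\}\Big),
\]
where the double braces denote a multiset. The maps $\Phi_t$ are arbitrary and may depend on $n$, $\kappa$ and $\delta$. The output $\hat z_v$ is the first coordinate of $h_v^k$. The scheme has $\delta$-accurate values if $\|\hat z-z\|_\infty\le\delta$ for every $K\in[0,\kappa]^{n\times n}$.
\end{definition}

The multiset runs over all of $V$, so each vertex sees the states of all the others at every round. Our algorithms need much less.

\begin{definition}[Product algorithm]
\label{def:product}
A product algorithm is a deterministic algorithm which starts from the indicator vectors of the rows and of the columns. It may apply functions entrywise to its vectors and scalars, take the sum or the maximum of the entries of a vector, compute and branch on scalars, and multiply a vector by $W$. Only the last operation, called a product, is counted.
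\end{definition}

A product algorithm with at most $k$ products is a scheme of depth $k+1$. Indeed, let $h_v^t$ record the side of $v$ and its coordinates in the first $t$ products. Before the next product, every scalar is a function of the multiset of all states, and the coordinate $w$ of every vector is a function of this multiset and of $h_w^t$. The coordinate $v$ of the next product, or of the output, is therefore a function of $c_v^t$.

\begin{definition}[Differentiated scheme]
\label{def:diff}
Let $\dot K\in[-1,1]^{n\times n}$ be a direction, and let $\dot W$ and $\dot z$ be the derivatives of $W$ and $z$ in this direction. A differentiated scheme is a scheme together with tangent states given by $\dot h_v^0=0$ and
\begin{equation}
\label{eq:tangent}
\dot h_v^{t+1}=P_t(c_v^t)\,\dot h_v^t+\sum_{w\in V}\Big(Q_t(c_v^t,W_{vw},h_w^t)\,\dot h_w^t+R_t(c_v^t,W_{vw},h_w^t)\,\dot W_{vw}\Big),
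\end{equation}
where $P_t,Q_t,R_t$ are arbitrary matrix valued maps. It has $\delta$-accurate derivatives if the first coordinate of $\dot h_v^k$ is within $\delta$ of $\dot z_v$ for all $K$, $\dot K$ and $v$.
\end{definition}

When the $\Phi_t$ are differentiable, the chain rule has the form~\eqref{eq:tangent}, because a symmetric function has equal partial derivatives with respect to equal arguments. Backpropagation evaluates the transpose of the same linear map. The definition also allows some states to be detached from the computation graph.

The following lemma shows that $z$ and $\dot z$ are well defined. Its two step estimate is the one used by Bayati et al.~\cite{Bayati} for the monomer--dimer recursion.

\begin{lemma}
\label{lem:contract}
Let $G(\theta)=-\log(\one+We^\theta)$. The map $G\circ G$ is a contraction of ratio $1-\frac1{2\sqrt\lambda}$ for $\|\cdot\|_\infty$. The scaling $z$ exists, is unique, has entries in $[\frac1{1+\lambda},1]$, and satisfies
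\begin{equation}
\label{eq:zdot}
\|B\|\le1-\frac1{4\sqrt\lambda},\qquad \dot z=-Z(I+B)^{-1}Z\dot Wz .
\end{equation}
\end{lemma}

\begin{proof}
Put $y=e^{G(\theta)}$. The Jacobian of $G$ at $\theta$ is $-\diag(y)W\diag(e^\theta)$, and its row sums are $y-\one$. The Jacobian of $G\circ G$ is thus non negative. With $a=(Wy)_v$, the sum of its row $v$ is
\[
\frac{\sum_wW_{vw}y_w(1-y_w)}{1+a}\le\frac{a-a^2/\lambda}{1+a}=1-\frac{1+a^2/\lambda}{1+a}\le1-\frac1{2\sqrt\lambda}.
\]
The first inequality is Cauchy--Schwarz together with $W\one\le\lambda\one$. The second follows by considering $a\le\sqrt\lambda$ and $a\ge\sqrt\lambda$ separately. Hence $G\circ G$, and therefore $G$, has a unique fixed point $\log z$. The bounds on $z$ follow from $z=1/(\one+Wz)$. At $\log z$ the Jacobian of $G\circ G$ is $B^2$, and $B$ is symmetric, so $\|B\|^2\le1-\frac1{2\sqrt\lambda}$. The implicit function theorem applied to $\theta=G(\theta)$ gives $\dot z$.
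\end{proof}

Finally, let $T_m$ be the Chebyshev polynomial of degree $m$, so that $T_m(\cosh t)=\cosh(mt)$. We use two classical inequalities, due to Markov and Chebyshev~\cite{Rivlin}. If a real polynomial $\Gamma$ of degree at most $m$ satisfies $|\Gamma|\le1$ on $[-1,1]$, then $|\Gamma'|\le m^2$ on $[-1,1]$, and $|\Gamma(x)|\le T_m(x)$ for $x\ge1$.

\section{Two lower bounds}
\label{sec:lower}

Both constructions only use the entries $0$ and $\kappa$. Two vertices are said to be joined if their entry is $\kappa$.

\subsection{Depth required by the values}

\begin{theorem}
\label{th:lowval}
If a scheme of depth $k$, with $1\le k\le n-3$, has $\delta$-accurate values, then
\[
\delta\ge\frac1{108\sqrt\lambda}\exp\big(-44\,k^{5/4}\lambda^{-1/4}\big).
\]
\end{theorem}

\begin{proof}
Let $b=\lfloor n/(k+3)\rfloor$, so that $b\ge n/(8k)$. Take disjoint cells $C_{-k},\dots,C_k$ of $b$ vertices each, made of rows for even indices and of columns for odd ones. Join all pairs of vertices lying in consecutive cells. Beside this chain, take a block of $2b$ rows and $2b$ columns, each row being joined to each column. At most $(k+3)b\le n$ vertices are used on each side, and the others are left isolated.

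Let us first show that the scheme cannot tell $C_0$ from the rows of the block. For $0\le t\le k$, let $U_t$ be the union of the block and of the cells $C_j$ with $|j|\le k-t$. We claim that at time $t$ all rows of $U_t$ share one state, and all columns of $U_t$ share one state. This holds for $t=0$. Suppose it holds for some $t<k$, and let $h$ be the state of the columns of $U_t$. A row of $U_{t+1}$ is joined to exactly $2b$ columns, all in $U_t$. Its multiset is thus obtained from $\{\!\{(0,h_w^t):w\in V\}\!\}$ by changing $2b$ copies of $(0,h)$ into $(\kappa,h)$. This does not depend on the row. The same holds for columns, and the claim follows. In particular the output is the same on $C_0$ and on the rows of the block.

We now show that the true values differ. Put $\beta=\kappa b\in[1,\lambda]$. By uniqueness, $z$ takes a constant value $\zeta$ on the block and a constant value $y_j=y_{-j}$ on $C_j$. With $y_{k+1}=0$ we have
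\[
\zeta+2\beta\zeta^2=1,\qquad y_j+\beta y_j(y_{j-1}+y_{j+1})=1\quad(0\le j\le k).
\]
Hence $\zeta\le\frac12$, and $p=\beta\zeta^2$ lies in $[\frac14,\frac12]$. For $0\le j\le k$ define
\[
\alpha_j=\log(y_j/\zeta),\qquad \phi_j=\beta y_jy_{j+1}-p,\qquad \rho_j=|\alpha_j|+|\phi_j|/\omega,\qquad\text{where }\omega=\sqrt\zeta .
\]
Then $2\phi_0=\zeta-y_0$, $\phi_k=-p$, and for $0\le j<k$
\[
\alpha_j+\alpha_{j+1}=\log(1+\phi_j/p),\qquad \phi_j+\phi_{j+1}=\omega^2(1-e^{\alpha_{j+1}}).
\]
Suppose that $j<k$ and $\rho_j\le\frac19$. Then $|\phi_j|\le\omega\rho_j\le p/2$. Since $|\log(1+x)|\le2|x|$ for $|x|\le\frac12$, and $|e^x-1|\le2|x|$ for $|x|\le1$, we obtain in turn
\[
|\alpha_{j+1}|\le|\alpha_j|+8\omega\rho_j\le9\rho_j\le1,\qquad |\phi_{j+1}|\le|\phi_j|+18\omega^2\rho_j .
\]
Thus $\rho_{j+1}\le(1+26\omega)\rho_j$. On the other hand $\rho_k\ge p>\frac19$. Considering the first index at which $\rho_j>\frac19$, we get $\rho_0\ge\frac19e^{-26\omega k}$.

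Let $\eta=|y_0-\zeta|/\zeta$. If $\eta\le\frac12$ then $\rho_0\le2\eta+\omega\eta/2\le3\eta$. Moreover $\omega\le\beta^{-1/4}\le(8k/\lambda)^{1/4}$ and $26\cdot8^{1/4}<44$. In all cases we have therefore
\begin{equation}
\label{eq:relgap}
\frac{|y_0-\zeta|}{\zeta}\ge\frac1{27}\exp\big(-44\,k^{5/4}\lambda^{-1/4}\big).
\end{equation}
A single output is within $\delta$ of both $y_0$ and $\zeta$, so $2\delta\ge|y_0-\zeta|$. We conclude with $\zeta=\sqrt{p/\beta}\ge1/(2\sqrt\lambda)$.
\end{proof}

Note that by~\eqref{eq:relgap}, a depth $\Omega(\min(n,\lambda^{1/5}))$ is already needed to obtain the deletion masses with a relative error of $1\%$.

\subsection{Depth required by the derivatives}

In the chain above, length is paid for by a lower density of the matrix. For derivatives this price can be avoided. We use a family of dense matrices on which the states are identical, so that one linear rule has to serve the whole family.

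\begin{theorem}
\label{th:lowder}
If a differentiated scheme of depth $k$, with $(k+2)^2\le n/6$, has $\delta$-accurate derivatives, then
\[
\delta\ge\frac1{2\kappa\lambda}\exp\big(-3(k+2)\lambda^{-1/4}\big).
\]
\end{theorem}

\begin{proof}
Let $b=\lfloor n/2\rfloor\ge n/3$, and let $J$ be the $b\times b$ matrix of ones. For $0\le j\le b$, let $S_j$ be a $b\times b$ circulant binary matrix with $j$ ones in each row. Put
\[
K=\kappa\begin{pmatrix}S_j&J-S_j\\J-S_j&S_j\end{pmatrix},\qquad
\dot K=\begin{pmatrix}S_j&J-S_j\\S_j-J&-S_j\end{pmatrix},\qquad x=\frac{2j}b-1,
\]
with an additional zero row and zero column if $n$ is odd. Let $\xi_v=1$ on the first $b$ rows and the first $b$ columns, $\xi_v=-1$ on the next $b$ rows and columns, and $\xi_v=0$ on the additional vertices.

Call type of a vertex its side together with $|\xi_v|$. Each vertex with $\xi_v\neq0$ is joined to exactly $b$ others. By induction, $h_v^t$ and $c_v^t$ only depend on $t$ and on the type of $v$. In particular they do not depend on $j$. The coefficients in~\eqref{eq:tangent} thus only depend on $t$, on the types of $v$ and $w$, and on whether $v$ and $w$ are joined.

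The sum of $\xi$ over each type is $0$. If $\xi_v\ne0$, the sum of $\xi$ over the vertices joined to $v$ is $bx\xi_v$, so its sum over the other vertices of the opposite side is $-bx\xi_v$. Finally, $\dot W$ vanishes on pairs which are not joined, and
\begin{equation}
\label{eq:source}
(\dot W\one)_v=b\,\xi_v\ \text{ for a row } v,\qquad(\dot W\one)_v=bx\,\xi_v\ \text{ for a column } v.
\end{equation}
Inserting these sums into~\eqref{eq:tangent}, we obtain by induction that $\dot h_v^t$ is $\xi_v$ times a vector of polynomials in $x$ of degree at most $t$. Their coefficients depend on the side of $v$ but not on $j$. The derivative returned at the first row is therefore $\pi(x)$, for a single polynomial $\pi$ of degree at most $k$.

Let us compute the true derivative. Outside the additional vertices, $z$ is the constant $\zeta$ given by $\zeta+\kappa b\zeta^2=1$. Put $\sigma=1-\zeta=\kappa b\zeta^2$. Since $\kappa b\ge2$ we have $\zeta\le\frac12$, and hence $1/\lambda\le\zeta^2\le3/\lambda$. By~\eqref{eq:zdot} and~\eqref{eq:source}, $\dot z_v=\zeta p\,\xi_v$ on rows and $\dot z_v=\zeta q\,\xi_v$ on columns, where
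\[
p+\sigma xq=-\sigma/\kappa,\qquad q+\sigma xp=-\sigma x/\kappa .
\]
The true derivative at the first row is thus
\[
\zeta p=\frac\zeta\kappa\left(\frac{\zeta}{1-\sigma^2x^2}-1\right).
\]
Multiplying the error of the scheme by $1-\sigma^2x^2$ gives the polynomial
\[
\Gamma(x)=\frac{\zeta^2}\kappa-(1-\sigma^2x^2)\Big(\frac\zeta\kappa+\pi(x)\Big).
\]
Its degree is at most $m=k+2$, and $|\Gamma|\le\delta$ at the $b+1$ points $2j/b-1$. Every point of $[-1,1]$ is within $1/b$ of one of them. By Markov's inequality, the maximum $N$ of $|\Gamma|$ on $[-1,1]$ satisfies $N\le\delta+m^2N/b\le\delta+N/2$, so $N\le2\delta$. Since $1/\sigma\le1+2\zeta\le\cosh(2\sqrt\zeta)$, Chebyshev's inequality gives
\[
\frac1{\kappa\lambda}\le\frac{\zeta^2}\kappa=\Gamma(1/\sigma)\le2\delta\,e^{2m\sqrt\zeta}\le2\delta\,e^{3m\lambda^{-1/4}}.\qedhere
\]
\end{proof}

Both theorems remain true if accuracy is only required for positive matrices. Indeed, replace the zeros of $K$ by a small $\tau>0$ and keep $\dot K$. The arguments about the states are unchanged, while $z$ and $\dot z$ are continuous in $\tau$. It remains to let $\tau$ tend to $0$. Matrices in which some entries are set to a very small constant are what the simplification step of~\cite{BGBY} produces.

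\section{A constructive algorithm}
\label{sec:algo}

\begin{theorem}
\label{th:upval}
Let $0<\eta\le\frac12$ and $\ell=\log(\lambda/\eta)$. There is a product algorithm which returns $\hat z$ with $\|\log(\hat z/z)\|_\infty\le\eta$ after $O(\ell+\lambda^{1/5}\ell^{4/5})$ products.
\end{theorem}

The algorithm first gives deletions and insertions a large weight $s$, which makes the problem easy, and then lowers $s$ to $1$ in stages. Each stage solves several quadratic problems with a common matrix. We start with these problems.

\subsection{Quadratic problems with a common matrix}

\begin{lemma}
\label{lem:quad}
Let $E$ be a known positive diagonal matrix, and let $M$ be symmetric with $E+M\succeq I$ and $\|M\|_F\le F$, where $F$ is known. Consider $T\ge1$ functions
\[
q(x)=\ip cx+\tfrac12\ip x{(E+M)x},
\]
whose vectors $c$ are given one after the other and may depend on the previous answers. One can find for each of them a point $x$ with $q(x)\le\frac12\min q$, using $O(T+F^{2/5}T^{4/5})$ multiplications by $M$ in total. All other operations are among those of Definition~\ref{def:product}.
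\end{lemma}

\begin{proof}
Let $\mu=\max(1,(F^2/T)^{2/5})$. We keep a symmetric estimate $\hat M$ of $M$, initially $0$ and shared by the $T$ problems. Put $\Delta=M-\hat M$.

A \emph{trial} at a point $y$ proceeds as follows. If $E+\hat M+\mu I$ is invertible, let $p$ solve
\[
(E+\hat M+\mu I)p=-\nabla q(y).
\]
Otherwise let $p$ be a non zero vector of its kernel. Then compute $\Delta p$, and accept the trial if $\|\Delta p\|\le\mu\|p\|$. This costs at most two multiplications by $M$. In the singular case $\Delta p=(E+M+\mu I)p$ has norm at least $(1+\mu)\|p\|$, so the trial is rejected.

After a rejection, normalise $p$ so that $\|p\|=1$, apply the Powell symmetric Broyden update
\[
\hat M\leftarrow\hat M+(\Delta p)p^T+p(\Delta p)^T-\ip p{\Delta p}\,pp^T,
\]
and try again at the same $y$. The update replaces $\Delta$ by $(I-pp^T)\Delta(I-pp^T)$, whose squared Frobenius norm is at most $\|\Delta\|_F^2-\|\Delta p\|^2<\|\Delta\|_F^2-\mu^2$. There are thus at most $F^2/\mu^2$ rejections over all $T$ problems.

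After an acceptance, return $x=y+p$. We have $\nabla q(x)+\mu p=\Delta p$. Expanding $\|\nabla q(x)+\mu p\|^2\le\mu^2\|p\|^2$ gives
\begin{equation}
\label{eq:accept}
\ip{\nabla q(x)}{x-y}\le-\frac{\|\nabla q(x)\|^2}{2\mu}.
\end{equation}

For one problem, set $x_0=\nu_0=0$, $a_j=j/(2\mu)$ and $A_j=a_1+\dots+a_j$, so that $A_0=0$ and $A_j\ge\mu a_j^2$. For $j\ge1$ let
\[
y_j=\frac{A_{j-1}x_{j-1}+a_j\nu_{j-1}}{A_j},\qquad g_j=\nabla q(x_j),\qquad \nu_j=\nu_{j-1}-a_jg_j,
\]
where $x_j$ is returned by the first accepted trial at $y_j$. Let $x^*$ minimise $q$, put $q^*=q(x^*)$, and let $\Psi_j=A_j(q(x_j)-q^*)+\frac12\|\nu_j-x^*\|^2$. By convexity and~\eqref{eq:accept},
\begin{align*}
\Psi_j-\Psi_{j-1}&\le A_{j-1}\ip{g_j}{x_j-x_{j-1}}+a_j\ip{g_j}{x_j-x^*}-a_j\ip{g_j}{\nu_{j-1}-x^*}+\tfrac12a_j^2\|g_j\|^2\\
&=A_j\ip{g_j}{x_j-y_j}+\tfrac12a_j^2\|g_j\|^2\le0 .
\end{align*}
Since $E+M\succeq I$ we have $\Psi_0=\frac12\|x^*\|^2\le-q^*$. For $j=\lceil\sqrt{8\mu}\rceil$ we have $A_j\ge2$, and hence $q(x_j)\le q^*/2$. The total number of trials is $O(T\sqrt\mu+F^2/\mu^2)=O(T+F^{2/5}T^{4/5})$.

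It remains to explain how $p$ is computed. We have $\hat M=UCU^T$, where the columns of $U$ are the stored vectors $p$ and $\Delta p$, and $C$ is a matrix of known scalars. Let $S=(E+\mu I)^{-1}$. The matrix $E+\hat M+\mu I$ is invertible if and only if $I+CU^TSU$ is, and the entries of the latter come from inner products. In the invertible case the Woodbury formula gives $p$. Otherwise we take $p=SUa$, where $a\ne0$ is a kernel vector of $I+CU^TSU$ found by Gaussian elimination. Then $a=-CU^Tp$, which shows that $p\neq0$ and that $(E+\hat M+\mu I)p=0$.
\end{proof}

\subsection{Lowering the weight of deletions and insertions}

For $s\ge1$, say that a positive vector $\bar z$ is \emph{$s$-centred} if
\[
|\bar z\,(s\one+W\bar z)-\one|\le\tfrac12s\bar z .
\]
Given such a vector, define
\[
d=s\bar z,\qquad \bar B=\diag(\bar z)W\diag(\bar z),\qquad r=d+\bar B\one,\qquad g=r-\one,
\]
together with $D=\diag(d)$ and $H=\diag(r)+\bar B$. The hypothesis reads $|g|\le d/2$. From $d\le r\le\one+d/2$ we get $d_v\le2$, $r_v\le2$ and $\bar B\one\le\one$. Moreover $1\le r_v+d_v/2\le d_v(\frac32+2\lambda)$, so $d_v\ge1/(4\lambda)$. We also have
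\begin{equation}
\label{eq:form}
\ip u{Hu}=\frac12\sum_{v,w}\bar B_{vw}(u_v+u_w)^2+\sum_vd_vu_v^2,
\qquad\text{hence}\qquad \frac1{4\lambda}I\preceq D\preceq H\preceq3I,
\end{equation}
where the last inequality comes from the row sums of $H$.

Let $E=\diag(r/d)$ and $M=D^{-1/2}\bar BD^{-1/2}$. A multiplication by $M$ costs one product, and $E+M=D^{-1/2}HD^{-1/2}\succeq I$. The main point is the bound
\begin{equation}
\label{eq:frob}
\|M\|_F^2=\sum_{v,w}\frac{\bar B_{vw}^2}{d_vd_w}=\frac1{s^2}\sum_{v,w}W_{vw}\bar B_{vw}\le\frac{\kappa}{s^2}\sum_{v,w}\bar B_{vw}\le\frac{2\lambda}{s^2}.
\end{equation}
For $s=1$, a single eigenvalue of $M$ may be of order $\sqrt\lambda$, but by~\eqref{eq:frob} only a bounded number of them can be that large.

\begin{lemma}
\label{lem:stage}
Let $\bar z$ be $s$-centred, $0<\eta\le\frac12$ and $T=\lceil220\log(38\lambda/\eta)\rceil$. With $O(T+(\lambda/s^2)^{1/5}T^{4/5})$ products one can compute $y\ge\bar z/e$ such that $\|\log(y/z^*)\|_\infty\le\eta$, where $z^*$ is a positive solution of $z^*(s\one+Wz^*)=\one$.
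\end{lemma}

\begin{proof}
Let $\varphi(t)=e^t-1-t$ on $[-2,2]$, extended to a $C^2$ function on $\R$ whose second derivative is constant on each side of this interval. Define
\[
f(u)=\frac12\sum_{v,w}\bar B_{vw}\,\varphi(u_v+u_w)+\sum_v\big(d_v\varphi(u_v)+g_vu_v\big).
\]
By~\eqref{eq:form}, $e^{-2}H\preceq\nabla^2f\preceq e^2H$ everywhere, so $f$ has a unique minimiser $u^*$. For $u$ in the cube $[-1,1]^V$ and $y=\bar ze^u$, a direct computation gives
\begin{equation}
\label{eq:grad}
\nabla f(u)=y\,(s\one+Wy)-\one .
\end{equation}

Let $\clip$ be the entrywise projection onto $[-1,1]$. We claim that $f(\clip u)\le f(u)$. Since $\clip$ is odd, non decreasing and $1$-Lipschitz, $\clip u_v+\clip u_w$ lies between $0$ and $u_v+u_w$. As $\varphi$ is convex and minimal at $0$, no term of the first sum increases. Since $|g_v|\le d_v/2$, the convex function $d_v\varphi(t)+g_vt$ has a negative derivative at $-1$ and a positive one at $1$. So no term of the second sum increases either, and the claim holds. In particular $u^*$ lies in the cube, and $z^*=\bar ze^{u^*}$ solves the required equation by~\eqref{eq:grad}.

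Start from $u=0$ and repeat the following step $T$ times. Compute $\gamma=\nabla f(u)$ by~\eqref{eq:grad}. Find $p$ such that
\begin{equation}
\label{eq:half}
\ip\gamma p+\tfrac12\ip p{Hp}\le-\tfrac14\ip\gamma{H^{-1}\gamma},
\end{equation}
and replace $u$ by $\clip(u+e^{-2}p)$. In the variable $x=D^{1/2}p$, condition~\eqref{eq:half} is the guarantee of Lemma~\ref{lem:quad} for $c=D^{-1/2}\gamma$. The number of products thus follows from~\eqref{eq:frob}.

By the upper bound on $\nabla^2f$ and the claim, a step lowers $f$ by at least $\frac14e^{-2}\ip\gamma{H^{-1}\gamma}$. By the lower bound, $f(u)-f(u^*)\le\frac12e^2\ip\gamma{H^{-1}\gamma}$. Each step therefore multiplies $f(u)-f(u^*)$ by at most $1-e^{-4}/2\le e^{-1/110}$. Using~\eqref{eq:form} and $\|u^*\|^2\le2n$, we have
\[
f(0)-f(u^*)\le23\lambda,\qquad f(u)-f(u^*)\ge\frac{\|u-u^*\|^2}{60\lambda}.
\]
After $T$ steps, $\|u-u^*\|^2\le1380\lambda^2e^{-T/110}\le\eta^2$. We return $y=\bar ze^u$.
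\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upval}]
Start with the least $s$ of the form $(4/3)^i$, $i\in\mathbb N$, such that $s^2\ge2\lambda$. The vector $\bar z=\one/s$ is $s$-centred, because $s\bar z=\one$ and $W\one/s^2\le\frac12\one$.

While $s>1$, apply Lemma~\ref{lem:stage} with accuracy $\eta_0=1/(400\lambda)$. Its output satisfies $sy_v\ge d_v/e\ge1/(11\lambda)$, and
\[
|y_v(s+(Wy)_v)-1|\le e^{2\eta_0}-1\le\frac1{100\lambda}\le\frac18sy_v .
\]
With $s'=3s/4$, it follows that $|y\,(s'\one+Wy)-\one|\le\frac38sy=\frac12s'y$. Thus $y$ is $s'$-centred, and we continue with $(s',y)$. When $s=1$, apply the lemma once more with accuracy $\eta$. In this last stage $z^*=z$ by uniqueness.

The last stage costs $O(\ell+\lambda^{1/5}\ell^{4/5})$ products. There are $O(\log\lambda)$ earlier stages, each with $T=O(\log\lambda)$. The factors $s^{-2/5}$ form a geometric series, so these stages cost $O(\log^2\lambda+\lambda^{1/5}\log^{4/5}\lambda)=O(\lambda^{1/5}\ell^{4/5})$ products in total.
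\end{proof}

If $k$ products are made, the other operations cost $O(nk^2+k^3)$ per product. In the range of Theorem~\ref{th:main} we have $k=O(n^{2/5})$, so this overhead is of lower order than the cost $n^2$ of a dense product.

\section{From values to derivatives}
\label{sec:deriv}

To obtain derivatives, we detach the output of Theorem~\ref{th:upval}, as in one-step differentiation~\cite{BPV}, and replace the inverse in~\eqref{eq:zdot} by a fixed polynomial.

\begin{theorem}
\label{th:upder}
For $0<\delta\le\frac12$, there is a differentiated scheme of depth $O(\lambda^{1/4}\log(\lambda/\delta))$ with $\delta$-accurate values and $\delta$-accurate derivatives.
\end{theorem}

\begin{proof}
Let $\gamma=1/(8\sqrt\lambda)$ and $\eta=c\delta/\lambda^3$, where $c>0$ is a small absolute constant. Compute $\hat z$ by Theorem~\ref{th:upval}, keeping all tangent states equal to $0$. Then $\|\hat z-z\|_\infty\le2\eta\le\delta$. Put $\hat Z=\diag(\hat z)$ and $\hat B=\hat ZW\hat Z$. We have $|\hat B-B|\le4\eta B$ entrywise, so $\|\hat B-B\|\le4\eta\le\gamma$. By~\eqref{eq:zdot}, $\|\hat B\|\le1-\gamma$.

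Define the polynomial $\pi$ of degree $m-1$ by
\[
1-(1+x)\pi(x)=\frac{T_m\big(-x/(1-\gamma)\big)}{T_m\big(1/(1-\gamma)\big)} .
\]
The denominator is at least $\frac12(1+\sqrt\gamma)^m$. Comparing both matrices below with $(I+\hat B)^{-1}$, we get
\[
\|\pi(\hat B)-(I+B)^{-1}\|\le2\gamma^{-1}(1+\sqrt\gamma)^{-m}+4\eta\gamma^{-2}.
\]
The scheme returns the derivative $-\hat Z\pi(\hat B)\hat Z\dot W\hat z$. By Horner's rule this takes $m+O(1)$ further rounds of the form~\eqref{eq:tangent}, during which the states keep $\hat z$. Since $\|\dot W\|\le n$ and $\|z\|\le\sqrt{2n}$, its distance to $\dot z$ is $O\big(\lambda^3(\eta+(1+\sqrt\gamma)^{-m})\big)$. This is at most $\delta$ for $c$ small enough and some $m=O(\lambda^{1/4}\log(\lambda/\delta))$.
\end{proof}

The gap between the exponents $1/4$ and $1/5$ comes from the form~\eqref{eq:tangent}, whose coefficients cannot adapt to the direction $\dot K$. Implicit differentiation with an adaptive solver is not subject to this restriction.

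\begin{proposition}
\label{prop:implicit}
Let $0<\delta\le\frac12$ and $\ell=\log(\lambda/\delta)$. Given $\dot K$, one can compute $\dot z$ within $\delta$ with one multiplication by $\dot W$ and $O(\ell+\lambda^{1/5}\ell^{4/5})$ products.
\end{proposition}

\begin{proof}
Take $\eta$ and $\hat z$ as in the previous proof. For $c$ small enough $\hat z$ is $1$-centred, and the associated matrix $H$ satisfies $\|H-(I+B)\|\le8\eta$. Solve $Hp=-\hat Z\dot W\hat z$ by starting from $p=0$ and applying Lemma~\ref{lem:quad} to the residual $T$ times, in the variable $D^{1/2}p$. Each application halves the squared $H$-norm of the error. By~\eqref{eq:zdot} and~\eqref{eq:form},
\[
\|\hat Zp-\dot z\|=O\big(\lambda^3(\eta+2^{-T/2})\big),
\]
so $T=O(\ell)$ suffices. The number of products follows from~\eqref{eq:frob}.
\end{proof}

\section{Distance of the Sinkhorn iteration to the optimal depth}
\label{sec:sinkhorn}

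Let $z^0=\one$ and $z^{t+1}=1/(\one+Wz^t)$. On the matrix with inner block $K$ and border $1$, the algorithm of~\cite{BGBY} holds after $p\ge1$ iterations the row part of $z^{2p-1}$ and the column part of $z^{2p}$.

\begin{proposition}
\label{prop:sinkhorn}
For every $K\in[0,\kappa]^{n\times n}$,
\[
\|z^t-z\|_\infty\le\Big(1-\frac1{2\sqrt\lambda}\Big)^{\lfloor t/2\rfloor}\log(1+\lambda).
\]
If all entries of $K$ equal $\kappa$, then $|z_v^t-z_v|\ge\frac1{2\sqrt\lambda}e^{-2(t+1)/\sqrt\lambda}$ for every $v$.
\end{proposition}

\begin{proof}
The entries of $z^t$ and $z$ lie in $[\frac1{1+\lambda},1]$, so the first bound follows from Lemma~\ref{lem:contract}.

For the constant matrix, $z^t=y_t\one$ with $y_0=1$ and $y_{t+1}=1/(1+\lambda y_t)$. This homography has a positive fixed point $\zeta$, with $\lambda\zeta^2=1-\zeta$, and a negative one $\zeta'=-\zeta/(1-\zeta)$. Each step multiplies $(y_t-\zeta)/(y_t-\zeta')$ by $\zeta/\zeta'=\zeta-1$, and the initial value of this ratio is $(1-\zeta)^2$. Since $y_t-\zeta'\ge|\zeta'|$, we get $|y_t-\zeta|\ge\zeta(1-\zeta)^{t+1}$. Finally $\lambda\ge2$ gives $\zeta\le\frac12$, hence $1-\zeta\ge e^{-2\zeta}$ and $\frac1{2\sqrt\lambda}\le\zeta\le\frac1{\sqrt\lambda}$.
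\end{proof}

The classical Sinkhorn algorithm scales a constant matrix in one step. The slow convergence on this example is thus caused by deletions and insertions.

\begin{theorem}
\label{th:main}
There is an absolute constant $C_0$ with the following property. Let $L=\log(1/\delta)$ satisfy $C_0\log\lambda\le L\le(n/\kappa)^{1/4}$. Then:
\begin{enumerate}
\item the algorithm of~\cite{BGBY} needs $\Theta(\lambda^{1/2}L)$ iterations to reach accuracy $\delta$, in the worst case over $K\in[0,\kappa]^{n\times n}$;
\item the least depth of a differentiated scheme with $\delta$-accurate values and derivatives is $\Theta(\lambda^{1/4}L)$;
\item the least depth of a scheme with $\delta$-accurate values is $\Theta(\lambda^{1/5}L^{4/5})$, and so is the least number of products of a product algorithm with $\delta$-accurate values.
\end{enumerate}
\end{theorem}

\begin{proof}
For $C_0\ge1$ we have $\log(\lambda/\delta)\le2L$ and $L\le\lambda$. The upper bounds then follow from Proposition~\ref{prop:sinkhorn}, Theorem~\ref{th:upder}, and Theorem~\ref{th:upval} with $\eta=\delta/2$.

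For $C_0$ large, $L$ and $n$ are large, and the factors $2\sqrt\lambda$, $2\kappa\lambda$ and $108\sqrt\lambda$ are at most $e^{L/2}$. Proposition~\ref{prop:sinkhorn} gives $2(t+1)\ge\sqrt\lambda L/2$, which proves the first item. For the second one, either Theorem~\ref{th:lowder} gives $3(k+2)\ge\lambda^{1/4}L/2$, or $k+2>\sqrt{n/6}\ge\lambda^{1/4}L/\sqrt6$. For the third one, we may assume $k\ge1$ by adding an idle round. Either Theorem~\ref{th:lowval} gives $44k^{5/4}\ge\lambda^{1/4}L/2$, or $k>n-3\ge n^{2/5}\ge\lambda^{1/5}L^{4/5}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The depth of the Sinkhorn algorithm with deletions and insertions grows as $\lambda^{1/2}$ (Section~\ref{sec:sinkhorn}). It can be lowered to $\lambda^{1/5}$ if only values are needed (Section~\ref{sec:algo}), and to $\lambda^{1/4}$ if backpropagation must be accurate too (Section~\ref{sec:deriv}). By Section~\ref{sec:lower}, no choice of width, pooling or training allows a network of the form of Definition~\ref{def:scheme} to improve on these exponents in the worst case. Implicit differentiation with an adaptive solver brings the cost of one directional derivative back to $\lambda^{1/5}$.

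The lower bounds use the fact that the vertices carry no labels. Some restriction of this kind is necessary: with distinct labels and unbounded width, every vertex learns the whole matrix in two rounds. The case of random labels with a bounded width is left open. Our results are also stated in exact arithmetic, and the numerical stability and practical speed of the algorithm of Section~\ref{sec:algo} remain to be studied.

\end{document}
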